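# Almost supermartingales with adaptive delays: sharp conditions beyond summability

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theorem of Mahajan, Niculescu and Vidyasagar for autoregressive almost supermartingales requires the weights on past values to be summable. We ask how much weight an observer of the process may move from the present to the past before convergence is lost. The answer is quadratic in the weights. The Robbins–Siegmund conclusions hold on the event where the weights, each multiplied by the weight accumulated across its delay, have a finite sum. No bound on the delays and no moment condition is needed. We also characterize the admissible deterministic envelopes and find the sharp growth constant when the sum diverges. As a consequence, an autoregressive almost supermartingale whose coefficients average the past converges when they have finite quadratic variation and the present keeps a weight bounded away from zero. The exponent two is optimal. We apply the results to stochastic gradient descent with stale overwrites.

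**Keywords:** Almost supermartingales; adaptive delays; stochastic gradient descent

## 1 Introduction

Many convergence proofs for stochastic algorithms end with the theorem of Robbins and Siegmund [16]; see [5] for a survey. When the algorithm uses outdated information, its Lyapunov function at the next step is controlled by several earlier values. For this situation, Mahajan, Niculescu and Vidyasagar [12] introduced *autoregressive almost supermartingales*, which satisfy

$$\mathbb E_n[X_{n+1}]\le X_n+\sum_{d=0}^D a_{n,d}X_{n-d}+Y_n-Z_n .$$

They proved convergence when the adapted coefficients $a_{n,d}\ge0$ have summable deterministic upper bounds.

Summability is unavoidable in that inequality, because the weight on the past is *added* to a full weight on the present. Suppose instead that it is *taken from* the present:

$$\mathbb E_n[X_{n+1}]\le(1-\alpha_n)X_n+\alpha_nX_{n-\tau_n}.\tag{1}$$

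If $\alpha_n\in[0,1]$ and $\tau_n\ge1$ are deterministic, the means stay bounded. If they are adapted, an observer can look back after losses and decline to do so after gains. How much weight can such an observer be allowed to move?

The closest results that we know do not go beyond $\sum\alpha_n<\infty$. Besides [12], these are the stochastic Gronwall inequalities with a running supremum, due to von Renesse and Scheutzow [15] and Mehri and Scheutzow [13], with sharp constants by Geiss [6]. They allow unbounded memory, but applying them to (1) discards the term $-\alpha_nX_n$. Two-step inequalities of momentum type are treated in [17]. The extensions in [2, 11] concern recursions without delay. Delays that depend on the data have been studied for particular algorithms, for example in [3].

Here is the intuition for our answer. Staking a fraction $\delta$ of $X_n$ on a fair bet costs about $\delta^2/2$ on the logarithmic scale. Looking back with weight $\alpha$ after a loss earns an amount of order $\alpha\delta$. The best net gain is therefore of order $\alpha^2$, as in Kelly's problem with a small edge [8]. State augmentation, the method of [12], cannot detect this effect (Remark 3). We reduce the problem to square-integrable martingales and then use a second-moment identity from queueing theory.

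Our results are as follows.

- In Sec. 2, we show that (1) forces convergence on the event
$$\sum_n\alpha_n(\alpha_{n-\tau_n+1}+\dots+\alpha_n)<\infty .$$
We treat general arrays of delayed weights, give a necessary and sufficient condition on deterministic envelopes, and find the sharp growth constant when the series diverges.
- In Sec. 3, we allow bounded delays with weights that do not vanish. Finite quadratic variation of the weights suffices, and it is sharp. This contains [12, Theorem 5].
- In Sec. 4, we determine exactly which envelopes of stale overwrites are tolerated by stochastic gradient descent (SGD), under hypotheses of the kind used in [12].

Throughout, random variables are finite, processes are adapted to a filtration $\{\mathcal F_n\}$, and $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$. Non-negative processes need not be integrable. Convergence means convergence to a finite limit. We write $\Delta x_n=x_n-x_{n-1}$ and $X_n^*=\max_{0\le k\le n}X_k$.

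## 2 Robbins–Siegmund theorems with adaptive delays

We use the classical result in the following form.

**Theorem 1 (Robbins and Siegmund [16]).** Let $X,\beta,Y,Z$ be non-negative processes with $\mathbb E_n[X_{n+1}]\le(1+\beta_n)X_n+Y_n-Z_n$. Put

$$\Omega_0=\Big\{\sum_n(\beta_n+Y_n)<\infty\Big\}.$$

Then, almost surely on $\Omega_0$,

$$X_n\text{ converges and }\sum_nZ_n<\infty.\tag{RS}$$

### 2.1 Delay arrays

A **delay array** is a family $a=(a_{n,k})_{0\le k<n}$ of non-negative random variables such that $a_{n,k}$ is $\mathcal F_n$-measurable. From now on the second index is the time being consulted, not the lag. We study non-negative processes that satisfy

$$\mathbb E_n[X_{n+1}]\le X_n+\sum_{k<n}a_{n,k}|X_k-X_n|+\beta_nX_n^*+Y_n-Z_n,\qquad n\ge0.\tag{2}$$

This includes (1). Because of the absolute values, it also covers delayed coefficients of either sign.

The **load** on the step from $j-1$ to $j$ is the total weight of the pairs that span it:

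$$c_j=\sum_{(k,n):\,k<j\le n}a_{n,k}.$$

If $c_j\to0$, then every $c_j$ is finite, so the loads are bounded. For a real sequence $x$, define

$$\Lambda_N(x)=\sum_{(k,n):\,N\le k<n}a_{n,k}|x_k-x_n|.$$

The map $\Lambda_N$ is subadditive, and the triangle inequality gives

$$\Lambda_N(x)\le\Big(\sup_{j>N}c_j\Big)\sum_j|\Delta x_j|.\tag{3}$$

### 2.2 First generalization: a test on martingales

The following theorem removes both the feedback in (2) and the lack of moments.

**Theorem 2.** Let $a$ be a delay array, and let $G$ be an event on which $c_j\to0$. The following are equivalent.

1. For every $L^2$-bounded martingale $M$, we have $\Lambda_0(M)<\infty$ almost surely on $G$.
2. For all non-negative processes satisfying (2), (RS) holds almost surely on $G\cap\Omega_0$.

**Proof.** Assume the first statement.

*Step 1: a uniform estimate.* Let $\eta_N$ be the supremum of $\mathbb E[1_G\min(1,\Lambda_N(M))]$ over martingales with $\sup_n\mathbb E[M_n^2]\le12$. We claim that $\eta_N\to0$.

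The sequence $\eta_N$ is non-increasing, so otherwise there is an $\epsilon>0$ with $\eta_N>\epsilon$ for all $N$. By monotone convergence, we can then choose $N_1<N_2<\cdots$ and martingales $M^i$ in this class such that each variable

$$\zeta_i=1_G\min\Big(1,\sum_{N_i\le k<n\le N_{i+1}}a_{n,k}|M^i_k-M^i_n|\Big)$$

has mean greater than $\epsilon$. Let $M$ vanish up to time $N_1$, and let $\Delta M_j=\Delta M_j^i/i$ for $N_i<j\le N_{i+1}$. Then $M$ is an $L^2$-bounded martingale, so $\sum_i\zeta_i/i<\infty$ almost surely. The averages $(\sum_{i\le m}\zeta_i/i)/(\sum_{i\le m}1/i)$ therefore tend to zero. They lie in $[0,1]$ and have mean greater than $\epsilon$, which contradicts dominated convergence.

*Step 2: stopping and rescaling.* Put

$$R_n=\sum_{k<n}a_{n,k}|X_k-X_n|+\beta_nX_n^*+Y_n,\qquad F=G\cap\Omega_0\cap\Big\{\sum_nR_n=\infty\Big\}.$$

By Theorem 1, it is enough to prove $\mathbb P(F)=0$. Fix $\epsilon\in(0,1)$ and $K>0$, and define

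$$T=\inf\Big\{n:X_n\ge K\text{ or }\sum_{m\le n}R_m>\epsilon K\Big\},$$

$$\hat X_n=\min(1,X_{n\wedge T}/K),\qquad B_n=\frac1K\sum_{m<n\wedge T}R_m\le\epsilon .$$

By (2), $S_n=\hat X_n-B_n+\epsilon$ is a supermartingale with values in $[0,2]$. In particular,

$$\mathbb P(T<\infty,\ X_T\ge K)\le\mathbb E[\min(1,X_0/K)]+\epsilon.\tag{4}$$

Write the Doob decomposition as $S=M-A$, with $A$ non-decreasing and $A_0=0$. Then $\mathbb E[A_\infty]\le2$, and

$$\mathbb E[(\Delta M_{n+1})^2]=\mathbb E[S_{n+1}^2]-\mathbb E[(S_n-\Delta A_{n+1})^2]\le\mathbb E[S_{n+1}^2-S_n^2+4\Delta A_{n+1}].$$

Summing gives $\mathbb E[M_n^2]\le\mathbb E[S_n^2]+4\mathbb E[A_n]\le12$, whatever the value of $K$.

*Step 3: conclusion.* On $F$ we have $T<\infty$. On $F\cap\{X_T<K\}$, we have $\sum_{m\le T}R_m>\epsilon K$, and $\hat X_n=X_n/K<1$ for all $n\le T$. On this event, for every $N\ge1$,

$$\epsilon<\frac1K\Big(\sum_{m<N}R_m+\sum_mY_m\Big)+\sum_{m\ge N}\beta_m+c_N+\Lambda_N(\hat X).$$

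The term $c_N$ accounts for the pairs with $k<N\le n$. Put $c_N^*=\sup_{j\ge N}c_j$. By (3),

$$\Lambda_N(\hat X)\le\Lambda_N(M)+c_N^*(A_\infty+1).$$

Markov's inequality gives $\mathbb P(A_\infty>1/\epsilon)\le2\epsilon$ and $\mathbb P(G,\ \Lambda_N(M)>\epsilon/2)\le2\eta_N/\epsilon$. Combining these bounds with (4),

$$\begin{aligned}\mathbb P(F)\le{}&\mathbb E[\min(1,X_0/K)]+3\epsilon+2\eta_N/\epsilon\\&+\mathbb P\Big(G\cap\Omega_0,\ \frac1K\Big(\sum_{m<N}R_m+\sum_mY_m\Big)+\sum_{m\ge N}\beta_m+\Big(2+\frac1\epsilon\Big)c_N^*>\frac\epsilon2\Big).\end{aligned}$$

Let $K\to\infty$, then $N\to\infty$, then $\epsilon\to0$. This gives $\mathbb P(F)=0$.

Conversely, assume the second statement. An $L^2$-bounded martingale is a difference of two non-negative ones, so we may take $M\ge0$. Define $X=M+B$ recursively by $B_0=0$ and $B_{n+1}=B_n+\sum_ka_{n,k}|X_k-X_n|$. Then (2) holds with $\beta=Y=Z=0$, so $B_\infty<\infty$ almost surely on $G$. By (3),

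$$\Lambda_0(M)\le\Lambda_0(X)+\Lambda_0(B)\le(1+\sup_jc_j)B_\infty<\infty.\qquad\square$$

### 2.3 Second generalization: a pathwise condition

Define the weight moved at time $n$, and the weight accumulated since time $k$, by

$$\alpha_n=\sum_{k<n}a_{n,k},\qquad h_{n,k}=\sum_{k<m\le n}\alpha_m .$$

The analogous measure of a delay, by accumulated step size, is familiar in asynchronous stochastic approximation; see, for example, [14].

**Theorem 3.** Suppose (2) holds. Define

$$\Omega_1=\Big\{\sum_n\sum_{k<n}a_{n,k}\min(1,h_{n,k})<\infty\Big\}.$$

Then (RS) holds almost surely on $\Omega_0\cap\Omega_1$.

**Proof.** Since $|X_k-X_n|\le X_n^*$, each weight $a_{n,k}$ with $h_{n,k}>1$ can be deleted from the array and added to $\beta_n$. These weights are summable on $\Omega_1$, and deleting them can only decrease $h$. It therefore suffices to verify the hypotheses of Theorem 2 on

$$G=\Big\{\sum_n\sum_{k<n}a_{n,k}h_{n,k}<\infty\Big\}.$$

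Fix $j$, and put $u_n=\sum_{k<j}a_{n,k}$ for $n\ge j$. If $k<j\le n$, then $h_{n,k}\ge u_j+\dots+u_n$. Hence

$$\sum_{n\ge j}\sum_{k<n}a_{n,k}h_{n,k}\ge\sum_{n\ge j}u_n(u_j+\dots+u_n)\ge\tfrac12c_j^2 .$$

Thus $c_j\to0$ on $G$.

Now let $M$ be an $L^2$-bounded martingale, and set

$$Q_n=\max_{0\le k\le n}(M_k-M_n-h_{n,k}).$$

This process is non-negative and square integrable, and $Q_0=0$. It obeys Lindley's recursion [10],

$$Q_n=(Q_{n-1}-\Delta M_n-\alpha_n)^+ .$$

Following Kingman [9], we square the recursion and obtain

$$Q_n^2+2\alpha_nQ_n\le(Q_{n-1}-\Delta M_n)^2 .$$

The right side has mean $\mathbb E[Q_{n-1}^2]+\mathbb E[(\Delta M_n)^2]$. Therefore

$$2\,\mathbb E\Big[\sum_n\alpha_nQ_n\Big]\le\sum_n\mathbb E[(\Delta M_n)^2]<\infty .$$

Let $Q'$ be the corresponding process for $-M$. Then $|M_k-M_n|\le h_{n,k}+Q_n+Q_n'$, so

$$\Lambda_0(M)\le\sum_n\sum_{k<n}a_{n,k}h_{n,k}+\sum_n\alpha_n(Q_n+Q_n').$$

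This is finite almost surely on $G$. $\square$

**Remark 1.** If each increment of $X$ were $O(\alpha_nX_n)$, one would expect a delay to act like a term of order $a_{n,k}h_{n,k}$ in $\beta_n$. Theorem 3 says that this accounting remains valid when the increments are arbitrary.

### 2.4 Third generalization: deterministic envelopes

Let $\bar a$ be a deterministic array, with loads $\bar c_j$. We consider the following conditions.

**(A1)** For each $k$, $\sum_{n>k}\bar a_{n,k}<\infty$.

**(A2)** For all $k<n$, $\sum_{i\le k}a_{n,i}\le\sum_{i\le k}\bar a_{n,i}$ almost surely.

**(A3)** For every bounded non-decreasing real sequence $v$,
$$\sum_n\sum_{k<n}\bar a_{n,k}\sqrt{v_n-v_k}<\infty .$$

Condition (A1) says that no single value receives infinite total weight. Condition (A2) lets the observer reduce any weight of $\bar a$ and shorten any of its delays.

**Lemma 1.** Suppose (A1) holds, and let $W$ be a standard Brownian motion.

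1. If (A3) holds, then $\bar c_j\to0$.
2. If (A3) fails, there are a deterministic array $0\le b\le\bar a$ with loads at most $1$, and a bounded non-decreasing sequence $v$ with $v_0=0$, such that
$$\sum_n\sum_{k<n}b_{n,k}(W_{v_k}-W_{v_n})^+=\infty\quad\text{almost surely.}\tag{5}$$

**Proof.** Suppose $\limsup_j\bar c_j>\delta$ for some $\delta\in(0,1]$. By (A1), for fixed $N$, the contribution to $\bar c_j$ of the pairs with $k<N$ tends to zero as $j\to\infty$. We can thus choose $N_1<j_1\le N_2<j_2\le\cdots$ so that, for each $i$, the pairs with $N_i\le k<j_i\le n\le N_{i+1}$ have total weight at least $\delta$.

Scale each of these groups to total weight $\delta$, and delete all other pairs. The resulting array $b$ has loads at most $\delta$. It violates (A3), as one sees by taking $v_n=\sum_{i:j_i\le n}i^{-2}$. Hence $\bar a$ violates (A3), which proves part 1.

For part 2, use this $b$ if $\bar c_j\not\to0$. Otherwise take $b=\bar a/\max(1,\sup_j\bar c_j)$. In both cases there is a bounded non-decreasing $v$, with $v_0=0$, such that

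$$s_m=\sum_{k<n\le m}b_{n,k}\sqrt{v_n-v_k}\to\infty .$$

The corresponding partial sum of (5) has mean $s_m/\sqrt{2\pi}$. Its $L^2$ norm is at most $s_m/\sqrt2$, by Minkowski's inequality. By the Paley–Zygmund inequality, it is at least half its mean with probability at least $1/(4\pi)$. So the series diverges with positive probability.

For each $N$, the terms with $k<N$ have a finite sum. Divergence is therefore a tail event of the independent increments $W_{v_n}-W_{v_{n-1}}$, and it has probability one. $\square$

**Theorem 4.** Suppose (A1) holds.

1. If (A3) holds, then (2) and (A2) imply (RS) almost surely on $\Omega_0$.
2. If (A3) fails, then on some filtered probability space there are a delay array $a\le\bar a$ with $\alpha_n\le1$, and a positive process $X$, such that $X_n\to\infty$ almost surely and
$$\mathbb E_n[X_{n+1}]=(1-\alpha_n)X_n+\sum_{k<n}a_{n,k}X_k .$$

**Proof.** For part 1, (A2) and Lemma 1 give $c_j\le\bar c_j\to0$. Let $M$ be an $L^2$-bounded martingale, and put

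$$v_n=\mathbb E[M_n^2],\qquad m_{n,k}=\max_{k\le i\le n}|M_i-M_n| .$$

Since $m_{n,k}$ is non-negative and non-increasing in $k$, summation by parts and (A2) give $\sum_ka_{n,k}m_{n,k}\le\sum_k\bar a_{n,k}m_{n,k}$. Doob's inequality gives $\mathbb E[m_{n,k}]\le4\sqrt{v_n-v_k}$. Hence $\mathbb E[\Lambda_0(M)]<\infty$ by (A3), and Theorem 2 applies.

For part 2, take $b,v,W$ from Lemma 1, and let $M_n=\exp(W_{v_n}-v_n/2)$. Define $X=M+B$ recursively by $B_0=0$ and

$$a_{n,k}=b_{n,k}1_{\{X_k>X_n\}},\qquad B_{n+1}=B_n+\sum_{k<n}a_{n,k}(X_k-X_n).$$

The required identity holds, $B$ is non-decreasing, and $\alpha_n\le c_n\le1$. For $k<n$,

$$M_n(W_{v_k}-W_{v_n})^+\le(M_k-M_n)^+\le(X_k-X_n)^++B_n-B_k .$$

Multiply by $b_{n,k}$ and sum over all pairs. The left side has an infinite sum, by (5) and because $\inf_nM_n>0$. The right side has sum at most $2B_\infty$, by (3). Thus $X_n\ge B_n\to\infty$. $\square$

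For a bound on the weight together with a bound on the delay, the criterion becomes the series of Theorem 3.

**Corollary 1.** For $n\ge1$, let $\bar\alpha_n\in[0,1]$ and $1\le D_n\le n$ be deterministic. Suppose the integers $r_n=n-D_n$ are non-decreasing and unbounded. Then every non-negative process satisfying (1), with adapted $\alpha_n\le\bar\alpha_n$ and $\tau_n\le D_n$, converges almost surely if and only if

$$\sum_n\bar\alpha_n\sum_{r_n<m\le n}\bar\alpha_m<\infty.\tag{6}$$

**Proof.** Let $\bar a_{n,r_n}=\bar\alpha_n$, with all other entries zero. Conditions (A1) and (A2) hold, so we need only show that (A3) is equivalent to (6).

Put $n_0=0$ and $n_{i+1}=\min\{n\ge1:r_n\ge n_i\}$. For $i\ge1$ and $n_i\le n<n_{i+1}$, we have $n_{i-1}\le r_n<n_i\le n$. Let $s_i$ be the sum of $\bar\alpha_n$ over this block, and let $s_0=0$. The block contributes between $s_i^2/2$ and $s_i(s_{i-1}+s_i)$ to (6). So (6) is equivalent to $s\in\ell^2$.

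The series in (A3) lies between

$$\sum_is_i\sqrt{\Delta v_{n_i}}\qquad\text{and}\qquad\sum_is_i\sqrt{v_{n_{i+1}}-v_{n_{i-1}}}.$$

If $s\in\ell^2$, the upper bound is finite by the Cauchy–Schwarz inequality. Conversely, $(\sqrt{\Delta v_{n_i}})_i$ can be any non-negative sequence in $\ell^2$, so (A3) forces $s\in\ell^2$. $\square$

**Remark 2.** For a fixed delay bound, (6) reads $\sum\bar\alpha_n^2<\infty$. For $\bar\alpha_n=n^{-q}$ and $D_n=\lceil n^s\rceil$ with $0\le s<1$, it reads $2q>1+s$. Theorem 4 also covers infinite memory. If $\bar a_{n,k}=\bar\alpha_nw_{n-k}$, the Cauchy–Schwarz inequality gives (A3) as soon as $\sum\bar\alpha_n^2<\infty$ and $\sum_dw_d\sqrt d<\infty$.

### 2.5 The sharp growth constant

When $Y=0$, the process in Theorem 1 grows at most like $\exp(\sum_{m<n}\beta_m)$. We now show that, for short delays, the series of Theorem 3 plays the same role, with constant exactly one. Define

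$$\Gamma_n=\sum_{k<m<n}a_{m,k}h_{m,k},\qquad\Gamma_n^\lambda=\lambda\sum_{k<m<n}a_{m,k}\big(e^{\lambda h_{m,k}}-1\big).$$

**Theorem 5.** Suppose $X\ge0$ and $\mathbb E_n[X_{n+1}]\le X_n+\sum_{k<n}a_{n,k}(X_k-X_n)$.

1. For $\lambda>1$, $p=1-1/\lambda$ and $x>0$,
$$\mathbb P\Big(\sup_nX_ne^{-\Gamma_n^\lambda}\ge x\Big)\le x^{-p}\,\mathbb E[X_0^p].$$
2. Almost surely on the event where $\Gamma_n\to\infty$ and $\max_kh_{n,k}1_{\{a_{n,k}>0\}}\to0$,
$$\limsup_{n\to\infty}\frac{\log X_n}{\Gamma_n}\le1 .$$
3. There is a process satisfying (1) for which this event has probability one and the upper limit equals $1$ almost surely.

The proof applies a function of Azéma–Yor type [1] to a discounted maximum. The relation $\lambda=1/(1-p)$ also appears in Geiss's sharp inequality [6].

**Proof.** Replacing $X$ by $X+\epsilon$ and letting $\epsilon\to0$ at the end, we may assume $X>0$. Let

$$f(x,y)=(1-p)y^p+pxy^{p-1},\qquad\text{so that}\qquad y\,\partial_yf(x,y)=p(1-p)y^p(1-x/y).$$

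As a function of $y$, $f$ decreases to its minimum $x^p$ at $y=x$ and then increases. Put $H_{-1}=0$ and

$$H_n=\max_{k\le n}X_ke^{-\lambda h_{n,k}}=\max(X_n,e^{-\lambda\alpha_n}H_{n-1}),\qquad V_n=f\big(X_n,\max(X_n,H_{n-1})\big).$$

Then $V_0=X_0^p$, $V_n\ge X_n^p$, and $V_{n+1}\le f(X_{n+1},H_n)$. Write $g_n=\sum_ka_{n,k}(e^{\lambda h_{n,k}}-1)$. Since $f$ is affine and increasing in $x$, and $X_k\le H_ne^{\lambda h_{n,k}}$,

$$\mathbb E_n[V_{n+1}]\le f(X_n,H_n)+p\alpha_nH_n^{p-1}(H_n-X_n)+pH_n^pg_n.\tag{7}$$

The first two terms on the right sum to at most $V_n$. This is clear if $H_n=X_n$. Otherwise $H_{n-1}=e^{\lambda\alpha_n}H_n>X_n$. As $y^p(1-X_n/y)$ increases in $y$,

$$V_n-f(X_n,H_n)=\int_{H_n}^{H_{n-1}}\partial_yf(X_n,y)\,dy\ge\lambda\alpha_n\,p(1-p)H_n^{p-1}(H_n-X_n),$$

and $\lambda(1-p)=1$.

Also $H_n^p\le\lambda f(X_n,H_n)\le\lambda V_n$. So (7) gives $\mathbb E_n[V_{n+1}]\le(1+p\lambda g_n)V_n$, and $V_ne^{-p\Gamma_n^\lambda}$ is a non-negative supermartingale. Its maximal inequality proves part 1.

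By Theorem 1, this process is almost surely bounded even if $X_0^p$ is not integrable. On the event in part 2, $\Gamma_n^\lambda/\Gamma_n\to\lambda^2$. Letting $\lambda\downarrow1$ along a sequence proves part 2.

For part 3, start from $X_0=1$ and run independent cycles $i=1,2,\ldots$, with $\delta=\delta_i=(i+3)^{-1/2}$. Each cycle has two phases. The first imitates the stopping rule of Dubins and Schwarz [4].

- *Betting.* Multiply $X$ by $1+\delta/i$ with probability $i/(i+1)$, and by $1-\delta$ otherwise. Repeat until the first loss. These bets are fair, and no weight is moved.
- *Recovery.* If the loss led from time $k$ to time $k+1$, set $a_{n,k}=\delta/i$ and $X_{n+1}=X_n+a_{n,k}(X_k-X_n)$ for $n=k+1,\dots,k+i$.

In the recovery phase $h_{k+j,k}=j\delta/i\le\delta$. The cycle therefore adds $\delta^2(i+1)/(2i)$ to $\Gamma$. It adds

$$N_i\log(1+\delta/i)+\log\big(1-\delta(1-\delta/i)^i\big)$$

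to $\log X$, where the number of wins $N_i$ has mean $i$ and variance $i(i+1)$. This increment has mean $\delta^2/2+O(\delta^3)$ and variance at most $2\delta^2$.

Since $\sum_{i\ge2}\delta_i^2/(\log i)^2<\infty$, Kolmogorov's strong law applies. After $I$ cycles, both $\log X$ and $\Gamma$ equal $(\frac12+o(1))\log I$ almost surely. Together with part 2, this proves part 3. $\square$

## 3 Autoregressive almost supermartingales with non-vanishing weights

For bounded delays, the weights need not be small. It is enough to control their changes. Fix $D\ge1$ and non-negative $\mathcal F_0$-measurable values $X_{-D},\dots,X_0$. Consider non-negative processes satisfying

$$\mathbb E_n[X_{n+1}]\le\sum_{d=0}^Dw_{n,d}X_{n-d}+Y_n-Z_n,\qquad n\ge0,\tag{8}$$

where $w_n\in\mathbb R_+^{D+1}$ is adapted. Let $\Omega_2$ be the event on which $\sum_nY_n<\infty$ and the following hold.

**(W1)** $\sum_n\big(\sum_dw_{n,d}-1\big)^+<\infty$.

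**(W2)** $\sum_n\|w_{n+1}-w_n\|_\infty^2<\infty$.

**(W3)** $\liminf_nw_{n,0}>0$.

Condition (W3) excludes periodic solutions such as $X_{n+1}=X_{n-1}$. The hypotheses of [12, Theorem 5] imply all three conditions.

**Theorem 6.**

1. If (8) holds, then (RS) holds almost surely on $\Omega_2$.
2. Let $\bar\epsilon_n>0$ be non-increasing, with $\sum\bar\epsilon_n^2=\infty$. There is a solution of (8) with $D=1$, $Y=Z=0$ and
$$w_{n,0}+w_{n,1}=1,\qquad w_{n,0}\ge\tfrac12,\qquad\|w_{n+1}-w_n\|_\infty\le\bar\epsilon_n,$$
such that $X_n\to\infty$ almost surely.

**Proof.** For part 1, we apply Theorem 3 to a moving average of $X$.

*Step 1: the moving average.* Put

$$s_n=\sum_dw_{n,d},\qquad\beta_n=(s_n-1)^+,\qquad\hat w_n=\frac{w_n}{\max(1,s_n)}+(1-s_n)^+(1,0,\dots,0).$$

The probability vectors $\hat w_n$ satisfy (W2) and (W3) on $\Omega_2$. For $e_{n+1}=X_{n+1}-\sum_d\hat w_{n,d}X_{n-d}$, inequality (8) gives

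$$\mathbb E_n[e_{n+1}]\le\beta_n\max_dX_{n-d}+Y_n-Z_n.\tag{9}$$

Define

$$q_{n,d}=\sum_{j\ge d}\hat w_{n,j},\qquad\mu_n=\sum_{d=0}^Dq_{n,d}\in[1,D+1],\qquad\pi_n=q_n/\mu_n,$$

with $\pi_{-1}=\pi_0$, and let $L_n=\sum_d\pi_{n-1,d}X_{n-d}$. Note that $X_n\le(D+1)L_n$.

Let $O_n$ be the difference between the largest and the smallest of $X_{n-D},\dots,X_n$. Let $\epsilon_n=\|\pi_n-\pi_{n-1}\|_1$, so that $\sum\epsilon_n^2<\infty$ on $\Omega_2$. From $q_{n,0}=1$ and $q_{n,d}=\hat w_{n,d}+q_{n,d+1}$, we obtain

$$L_{n+1}=L_n+r_n+\frac{e_{n+1}}{\mu_n},\qquad r_n=\sum_d(\pi_{n,d}-\pi_{n-1,d})X_{n-d},\qquad|r_n|\le\epsilon_nO_n.\tag{10}$$

The last bound holds because the coefficients in $r_n$ sum to zero.

*Step 2: the oscillation.* Fix $\delta\in(0,1)$, and suppose $\hat w_{m,0}\ge\delta$ for $n\le m<n+D$. With $U=\max_dX_{n-d}$, induction on $j$ gives

$$X_{n+j}\le\delta^jX_n+(1-\delta^j)U+\sum_{i=1}^j|e_{n+i}|,\qquad0\le j\le D.$$

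Since $X_n\le U$, we may replace $\delta^j$ by $\delta^D$. The symmetric lower bound also holds, so

$$O_{n+D}\le(1-\delta^D)O_n+2\sum_{i=1}^D|e_{n+i}|.$$

In addition, $O_{n+1}\le O_n+|e_{n+1}|$. Hence there are $C_1\ge1$ and $\rho_1\in(0,1)$, depending only on $\delta$ and $D$, such that

$$O_n\le P_n:=C_1\rho_1^{n-N}O_N+C_1\sum_{N<j\le n}\rho_1^{n-j}|e_j|$$

whenever $\hat w_{m,0}\ge\delta$ for $N\le m<n$.

Put $C_2=C_1(D+1)$, and choose $\eta>0$ with $\rho:=\rho_1+C_2\eta<1$. Fix $N\ge D$. For $n\ge N$, let

$$G_n=\{\hat w_{m,0}\ge\delta\text{ and }\epsilon_m\le\eta\text{ for }N\le m\le n\}\in\mathcal F_n .$$

On $G_n$, for $N<j\le n$, (10) gives $|e_j|\le(D+1)(|\Delta L_j|+\eta P_{j-1})$. It follows that $P_j\le\rho P_{j-1}+C_2|\Delta L_j|$. Thus, on $G_n$,

$$O_n\le C_1\rho^{n-N}O_N+C_2\sum_{N<j\le n}\rho^{n-j}|\Delta L_j|.\tag{11}$$

*Step 3: application of Theorem 3.* Insert $|\Delta L_j|\le|L_j-L_n|+|L_{j-1}-L_n|$ into (11). Then (9) and (10) show that $L$ satisfies (2) with

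$$a_{n,k}=\frac{2C_2}{\rho}\,\epsilon_n\rho^{n-k},$$

and with $\beta_n,Y_n,Z_n$ replaced by $(D+1)\beta_n$, $Y_n'$ and $Z_n/\mu_n$. Here

$$Y_n'=\begin{cases}Y_n+C_1\epsilon_n\rho^{n-N}O_N&\text{if }n\ge N\text{ and }G_n\text{ occurs},\\Y_n+|r_n|+\beta_n\max_dX_{n-d}&\text{otherwise.}\end{cases}$$

For this array $\alpha_n=O(\epsilon_n)$. So, for a constant $C$,

$$\sum_n\sum_{k<n}a_{n,k}h_{n,k}\le C\sum_n\sum_{m\le n}\rho^{n-m}\epsilon_n\epsilon_m\le\frac C{1-\rho}\sum_n\epsilon_n^2 .$$

By Theorem 3, $L_n$ converges and $\sum Z_n<\infty$ almost surely on $\Omega_2\cap\bigcap_{n\ge N}G_n$. On that event, (11) then gives $O_n\to0$. Since $|X_n-L_n|\le O_n$, the sequence $X_n$ converges too. These events cover $\Omega_2$ as $N$ varies and $\delta$ runs through $1/2,1/3,\ldots$. This proves part 1.

For part 2, let $\bar a_{n,n-1}=\min(\bar\epsilon_n,1/2)$, with all other entries zero. This array violates (A3), because its entries are not square summable. Take the process of Theorem 4, part 2, and set $w_{n,1}=\alpha_n=1-w_{n,0}$ and $X_{-1}=X_0$. Both $w_{n,1}$ and $w_{n+1,1}$ lie in $[0,\bar\epsilon_n]$, as required. $\square$

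**Remark 3.** Theorem 6 cannot be deduced from the vector inequality produced by state augmentation. Let $\chi_n$ be independent fair $\{0,1\}$-valued variables, and let $X_0=X_1=1$. For $n\ge1$, put

$$\alpha_n=\frac{\chi_n}{n+1},\qquad U_n=2\chi_nX_{n-1},\qquad X_{n+1}=\alpha_nU_n+(1-\alpha_n)X_n .$$

Then

$$\mathbb E_n\begin{bmatrix}U_{n+1}\\X_{n+1}\end{bmatrix}=\begin{bmatrix}0&1\\\alpha_n&1-\alpha_n\end{bmatrix}\begin{bmatrix}U_n\\X_n\end{bmatrix}.$$

This is the augmented form of (8), with weights satisfying (W1)–(W3). Yet induction gives $1+\alpha_n/3\le X_{n+1}/X_n\le3/2$, so $X_n\to\infty$ almost surely. The vector inequality forgets that the shifted coordinate is copied exactly, and not merely in conditional mean.

## 4 Stochastic gradient descent with stale overwrites

Suppose that a worker occasionally takes a gradient step from an old parameter and writes the result over the current one. The same model describes a return to a checkpoint. The iteration is

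$$\theta_{n+1}=\theta_{\kappa_n}-\gamma_n\big[\nabla J(\theta_{\kappa_n})+\xi_{n+1}\big].\tag{12}$$

Here $\gamma_n\ge0$ is $\mathcal F_n$-measurable, while $\kappa_n\in\{0,\dots,n\}$ and $\xi_{n+1}$ are $\mathcal F_{n+1}$-measurable. The overwrite probabilities

$$a_{n,k}=\mathbb P(\kappa_n=k\mid\mathcal F_n),\qquad k<n,$$

form a delay array, and they may depend on the whole trajectory. Summable weights would allow only finitely many overwrites. Our conditions allow infinitely many.

The following hypotheses are modeled on those of [7, 12].

**(J1)** $J$ is differentiable on a Euclidean space, $\nabla J$ is $\ell$-Lipschitz, and $\inf J=0$.

**(J2)** For $0<u<u'<\infty$, $\|\nabla J\|$ is bounded away from zero on $\{u\le J\le u'\}$.

**(N1)** $\mathbb E[\xi_{n+1}\mid\mathcal F_n,\kappa_n]=0$.

**(N2)** $\mathbb E_n[\|\xi_{n+1}\|^2]\le\sigma_n^2$ for constants $\sigma_n$.

**(R1)** $\sum_n\gamma_n^2(1+\sigma_n^2)<\infty$ and $\sum_n\gamma_n=\infty$ almost surely.

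**Theorem 7.** Let $\bar a$ satisfy (A1).

1. Under the five hypotheses above, $J(\theta_n)\to0$ and $\nabla J(\theta_n)\to0$ almost surely on $\Omega_1$. If (A2) and (A3) hold, these limits hold with probability one.
2. If (A3) fails, there is an instance of (12) satisfying all five hypotheses, with $a\le\bar a$, Gaussian noise, deterministic step sizes and $J(\theta)=\sqrt{1+\theta^2}-1$ on $\mathbb R$, for which $J(\theta_n)\to\infty$ almost surely.

**Proof.** Hypothesis (J1) gives the standard inequalities

$$J(\theta+u)\le J(\theta)+\langle\nabla J(\theta),u\rangle+\tfrac\ell2\|u\|^2,\qquad\|\nabla J\|^2\le2\ell J .$$

Put $X_n=J(\theta_n)$. Conditioning first on $(\mathcal F_n,\kappa_n)$ and then on $\mathcal F_n$, we find

$$\mathbb E_n[X_{n+1}]\le X_n+\sum_{k<n}a_{n,k}(X_k-X_n)+\ell^2\gamma_n^2X_n^*+\frac\ell2\gamma_n^2\sigma_n^2-(1-\alpha_n)\gamma_n\|\nabla J(\theta_n)\|^2 .$$

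On $\Omega_1$ we have $\alpha_n\to0$, because $h_{n,k}\ge\alpha_n$. Under (A2) and (A3) we have $\alpha_n\le\bar c_n\to0$. In these two cases, Theorems 3 and 4 respectively show that $J(\theta_n)$ converges and that $\sum\gamma_n\|\nabla J(\theta_n)\|^2<\infty$. A positive limit would contradict (J2) and $\sum\gamma_n=\infty$. Hence $J(\theta_n)\to0$, and therefore $\nabla J(\theta_n)\to0$.

For part 2, the given $J$ satisfies (J1) and (J2), and $|J'|\le1$. Take $b,v,W$ from Lemma 1. Put $M_n=W_{v_n}$, $\phi(x)=\min(1,x^+)$ and

$$S_n=\sum_{k<m<n}b_{m,k}\,\phi(M_k-M_m).$$

The paths of $M$ are bounded, so (5) gives $S_n\uparrow\infty$ almost surely.

Choose $n_1<n_2<\cdots$ with $\mathbb P(S_{n_i}<i)\le2^{-i}$. Let $\gamma_n=1$ for $n<n_1$, and let

$$\gamma_n=\frac1{i(n_{i+1}-n_i)}\qquad\text{for }n_i\le n<n_{i+1}.$$

Then $\sum\gamma_n^2<\infty$ and $t_n:=\sum_{m<n}\gamma_m\to\infty$. On the $i$th block, $t_n=O(1+\log i)$. The Borel–Cantelli lemma therefore gives $t_n/S_n\to0$ almost surely.

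Set $\theta_0=0$ and $\xi_{n+1}=-\Delta M_{n+1}/\gamma_n$. Using fresh randomness independent of $W$, draw $\kappa_n$ with probabilities $a_{n,k}=b_{n,k}1_{\{\theta_k>\theta_n\}}$, and give the remaining mass to $n$. This is possible because the loads of $b$ are at most one. Hypotheses (N1), (N2) and (R1) hold with $\gamma_n^2\sigma_n^2=\Delta v_{n+1}$.

Now write

$$\theta_n=M_n+B_n-A_n,\qquad B_n=\sum_{m<n}(\theta_{\kappa_m}-\theta_m),$$

where $B$ is non-decreasing, $A_0=0$, and $|\Delta A_{n+1}|\le\gamma_n$. Let $C_n=\sum_{k<m<n}b_{m,k}\phi(\theta_k-\theta_m)$. Since $\phi$ is $1$-Lipschitz and the loads are at most one,

$$S_n\le C_n+B_n+t_n.\tag{13}$$

The process $C$ is the compensator of $B_n'=\sum_{m<n}\phi(\theta_{\kappa_m}-\theta_m)\le B_n$. As $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp(C_n/2-B_n')$ is a non-negative supermartingale. It is therefore almost surely bounded, so $C_n\le2B_n+O(1)$. With (13), this yields

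$$\theta_n\ge\tfrac13S_n-\tfrac43t_n-O(1)\to\infty\qquad\text{almost surely.}\qquad\square$$

**Remark 4.** Part 2 uses two freedoms of the model: the overwrite probabilities depend on the iterates, and, as in [7, 12], the variances $\sigma_n^2$ need not be bounded. We do not claim that (A3) is necessary when either freedom is removed.

## 5 Conclusion

Weight that is moved from the present to the past has only a second-order cost, even when an observer of the process decides when to move it. In the Robbins–Siegmund theorem, a delayed weight counts as its size multiplied by the weight accumulated across the delay. This gives a pathwise convergence condition, which is exact for monotone delay windows and has the optimal growth constant for short delays. For general envelopes the exact condition is (A3). For bounded delays and non-vanishing weights, the sharp requirement on the changes of the weights is square summability.

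We leave open the exact overwrite threshold for SGD with uniformly bounded variance, and the extension of Theorem 6 to growing delays.
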